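# Output Only Identification of Closed Loop Systems: The Sharp Rate for a Given Number of Gain Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the identification of a single input single output LTI system under static output feedback, from one record of $T$ outputs and with no injected signal. The plant has unknown order and may be unstable. We show that a fixed gain does not allow consistent estimation, contrary to a theorem of Jones and Dahleh. Under stationary Gaussian noise, one change of the gain by $\Delta$ suffices to estimate the first $r$ Markov parameters with error $\mathcal O(|\Delta|^{-1}\sqrt{(r+\log(1/\delta))/T})$, with no factor $\log T$ and no truncation bias. Our main result allows an additional, arbitrary disturbance of bounded average power. With $S$ gain changes, the minimax error for the whole impulse response is then of order $|\Delta|^{-1}S^{-1/2}\log^{-3/2}(T/S)$, for every $S$ from $1$ to $T/\mathrm{polylog}\,T$. Thus a single randomly timed change identifies the plant, while the rate $T^{-1/2}$ requires a number of changes proportional to $T$.**

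## I. Introduction

Most controllers are designed from a linear time invariant (LTI) model, and that model must often be learned while a controller is already running. If no probing signal can be added, the disturbances are the only source of excitation. They are not measured, and there is seldom reason to believe that they are stationary.

Finite time guarantees are well developed when a random input is available. Markov parameters and Ho-Kalman realizations are estimated from one trajectory in [2], and unknown order is treated in [3], [4]. Random inputs also remove the need for a stochastic model of the disturbance [5], [6].

In closed loop, the methods of [7], [8] estimate a predictor form and assume stochastic noise and persistently exciting inputs. The recent instrumental variable method of [9] covers unstable plants at the rate $T^{-1/2}$, up to logarithms and truncation terms. It requires injected excitation and independent Gaussian noise. Jones and Dahleh [1] use no excitation at all. Their main result, Theorem III.8, states that regressing the output on its past recovers the Markov parameters of a stable plant at the rate $\mathcal O(\log T/\sqrt T)$.

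That theorem fails in the presence of process noise, and no other estimator can replace the regression (Proposition III.1). The experiment must therefore be changed. We keep the static feedback and the absence of excitation, and allow the gain to change $S$ times. We prove the following.

1. For stationary Gaussian noise, including the noise of [1], $S=1$ gives the rate $T^{-1/2}$. The plant need not be stable and the noise spectrum need not be smooth (Theorem III.7).
2. With an arbitrary additional disturbance, the error is $\mathcal O(S^{-1/2}\log^{-3/2}(T/S))$ (Theorem III.8). No method does better, even if it chooses the gains from past outputs (Theorem IV.1).
3. With that disturbance, the rate $T^{-1/2}$ is attained when $S$ is of order $T$ and the gain step is small (Theorem III.9), and it needs that many changes.

It is classical that one static regulator gives uninformative data, and that shifting between regulators restores asymptotic identifiability under stationary noise [10]. A known time varying gain is also used for output only identification of networks in [11]. We are not aware of an earlier finite time characterization in terms of the number of changes.

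Our estimator compares logarithmic spectra, an idea from blind deconvolution [12]. The difficulty is that an arbitrary disturbance can imitate a gain change. Following Drucker [13] and Qiao and Valiant [14], we use the fact that a bounded sequence cannot vary much at all scales around a random time. They predict window averages with optimal root mean square error of order $\log^{-1/2}T$. We obtain the exponent $3/2$ by using window minima and combining all scales in a martingale.

Section II sets out the model and the estimator. Section III proves the upper bounds, Section IV proves the matching lower bound, and Section V concludes.

## II. Notation and Preliminaries

Consider the SISO system

$$x_{t+1}=Ax_t+Bu_t+w_t+\bar w_t,\qquad y_t=Cx_t+v_t,\qquad u_t=(K+\Delta s_t)y_t. \tag{1}$$

Here $w$ and $v$ are independent white Gaussian noises, and $\bar w$ is an unknown deterministic sequence. The numbers $K$ and $\Delta\ne0$ are known. The experimenter chooses the schedule $s_t$, with $s_t=0$ for $t<0$, and observes $y_0,\dots,y_{T-1}$.

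We identify a sequence $f$ with the series $\sum_k f_kz^k$. The open and closed loop Markov parameters are

$$G_k=CA^{k-1}B,\qquad F_k=C(A+BKC)^{k-1}B,\qquad k\ge1,$$

and $G=F/(1+KF)$. Let $\xi$ be the output that the same disturbances would produce with $s\equiv0$. By linearity,

$$y=\xi+\Delta F*(sy). \tag{2}$$

The upper bounds use only (2) and the next two assumptions, in which $\kappa\geq 1$ is known.

**Assumption II.1.** *We have $\xi=g+d$. The process $g$ is stationary, centered and Gaussian, with spectral density in $[1,\kappa]$. The sequence $d$ is deterministic, with $\sum_{t=0}^{T-1}d_t^2\le\beta T$ for some $\beta\ge2$. The experimenter's randomization is independent of $g$.*

**Assumption II.2.** *Put $a=1-\Delta F$. The $k$-th coefficients of $a$ and $1/a$ have modulus at most $\kappa e^{-k/\kappa}$.*

Assumption II.2 holds for some $\kappa$ whenever $K$ and $K+\Delta$ both stabilize the plant, because

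$$a(z)=\frac{\det(I-z(A+B(K+\Delta)C))}{\det(I-z(A+BKC))}.$$

In Assumption II.1, unit white noise has density $1$, and $g$ is the steady state response to $w$ and $v$. For the noise of [1] its density is positive, so the assumption holds after rescaling. A start from rest is handled by discarding an initial segment, since the law of the Gaussian part of the state converges geometrically in total variation.

We write $\|\cdot\|$ for the Euclidean norm and for the $L^2$ norm on the unit circle with normalized measure. Norms of signals are taken over $[0,T)$. In terms of Fourier coefficients,

$$\|f\|_{[r]}^2=\sum_{k=1}^r|f_k|^2,\qquad \|f\|_*=\sum_{k\ge0}(1+k)|f_k|.$$

The constants $c,C_0>0$ and those implied by $\lesssim$ depend only on $\kappa$ and may change between statements. We use Gaussian concentration in the following form [15]. A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$, and each tail at distance $t$ from its mean has probability at most $e^{-t^2/2\Lambda^2}$.

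*Parametrization.* On $|z|\le e^{1/2\kappa}$, both $|a|$ and $|1/a|$ are at most $4\kappa^2$. Hence $\log a=\sum_{k\ge1}\alpha_kz^k$ with

$$|\alpha_k|\le\gamma_k:=2\log(4\kappa^2)e^{-k/2\kappa}.$$

Let $\mathcal A$ be the set of real sequences obeying these bounds. Choose $r_0\lesssim\log T$ with $\sum_{k>r_0}(1+k)\gamma_k\le1/T$.

For $\alpha'\in\mathcal A$ put $a'=e^{\alpha'}$. Then $a'-a=(\alpha'-\alpha)\int_0^1e^{\alpha+u(\alpha'-\alpha)}du$. The norm $\|\cdot\|_*$ is submultiplicative, so the integral has bounded $\|\cdot\|_*$ norm. It follows that for $1\le r\le\infty$,

$$\|a'-a\|_{[r]}\lesssim\|\alpha'-\alpha\|_{[r]},\qquad \|a'-a\|_*\lesssim(\log T)^{3/2}\|\alpha'-\alpha\|+1/T. \tag{3}$$

The function $\varphi=\log|a'/a|^2$ has Fourier coefficients $\varphi_k=\alpha'_k-\alpha_k$ for $k\geq1$, and $|\varphi|\le\Phi:=4\sum_k\gamma_k$.

*Local spectra.* Cut time into segments $J=[t_J,t_J+R)$ with $R\ge2$. Group them into *blocks* of $Q$ consecutive segments, so that a block has $\ell=QR$ samples. Let $h_J(t)=\sqrt2\sin(\pi(t-t_J)/R)$ on $J$ and $h_J=0$ elsewhere. Note that $\|h_J\|^2=R$. For a signal $x$, a block $b$ and $z=e^{i\omega}$, define

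$$X_J(x)=\sum_th_J(t)x_tz^t,\qquad P_b(x)=\frac1\ell\sum_{J\subset b}|X_J(x)|^2.$$

At each frequency, $\sqrt{P_b(x)}$ is a seminorm bounded by $\|x\|/\sqrt Q$. Also $\int P_b(x)\le2\|x1_b\|^2/\ell$. A block is *pure* if $s$ takes a constant value $s_b$ on it.

*Estimator.* Start from $\alpha'=0$ and perform $\lceil\log_2T\rceil+1$ rounds of the following steps.

1. Form the residual $\xi'=y+(a'-1)*(sy)$.
2. Compute $m'_b=\log\max\{P_b(\xi'),e^{-\Phi}/4\}$ for each block.
3. From the $m'_b$, compute an estimate $\hat\varphi$ of $\varphi$ by a *jump rule*, specified below.
4. For $k\le r_0$, replace $\alpha'_k$ by $\alpha'_k-\hat\varphi_k$, clipped to $[-\gamma_k,\gamma_k]$.

The output is $\hat F=(1-a')/\Delta$. Neither the order of the plant nor $\beta$ is used.

## III. Closed Loop Parameter Estimation

We first show that the gain must change. We then establish four technical results, from which the error bounds follow.

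**Proposition III.1.** *Let $K\ne0$, $s\equiv0$, $\bar w\equiv0$ and $x_0=0$, and let $w,v$ have unit variance. There are two first order plants, stable in open and closed loop, such that for every $T$ and every estimator, one of them gives $\mathbb P(|\hat G_1-G_1|\ge1/(4|K|))\ge1/4$.*

*Proof.* For $p=\pm1/4$ take $A=2p$, $C=\sqrt{7/8}$ and $B=-p/(KC)$. Then $A+BKC=p$ and $G_1=-p/K$. The steady state output has spectral density

$$\frac{|1-2pz|^2+7/8}{|1-pz|^2}=2.$$

It equals the output from rest plus an independent term $Cp^tx_0$ with $\mathrm{Var}(Cx_0)=1$. The output from rest therefore has covariance $2I-ff^\top$, where $f_t=p^t$.

With $\lambda=\|f\|^2/2\le8/15$, its Kullback-Leibler divergence from $N(0,2I)$ is $\frac12(-\lambda-\log(1-\lambda))<1/8$. By Pinsker's inequality, the two output laws are within $1/2$ of each other in total variation. Every test between them thus has an error probability of at least $1/4$. □

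These plants satisfy the hypotheses of [1, Theorem III.8]. The discrepancy arises in [1, Eq. (6)], which omits the terms $CA^kw_{t-1-k}$ for $k\ge1$. Those terms are correlated with the regressors.

**Definition III.2.** *The signal $\xi$ is locally exciting if $P_b(\xi)\ge1/4$ for every block and frequency.*

**Theorem III.3.** *If $\beta\le T$ and $Q\ge C_0\log T$, then with probability at least $1-e^{-cQ}$, the signal $\xi$ is locally exciting and $\|\xi\|^2\lesssim\beta T$.*

*Proof.* We have $\|g\|\le2\sqrt{\kappa T}$ except with probability $e^{-T/2}$, which gives the norm bound.

Fix $b$ and $\omega$. Whatever $d$ is, $\mathbb EP_b(\xi)\ge1$. Moreover $\sqrt{P_b(\xi)}$ is a $\sqrt{\kappa/Q}$-Lipschitz function of a standard Gaussian vector. Its mean is therefore at least $\sqrt{1-\kappa/Q}\ge0.9$, and it is below $0.7$ with probability at most $e^{-Q/50\kappa}$.

As a function of $\omega$, $\sqrt{P_b(\xi)}$ has Lipschitz constant at most $R\|\xi\|\lesssim T^2$. A union bound over the blocks and a grid of $\mathcal O(T^2)$ frequencies completes the proof. □

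The next lemma says that raising $s$ from $0$ to $1$ adds $\varphi$ to the logarithmic spectrum of the residual. The error in this statement shrinks as $a'$ approaches $a$.

**Lemma III.4.** *Let $s_t\in\{0,1\}$, with successive changes at least $\ell\ge C_0$ steps apart. Let $\xi$ be locally exciting and put $m_b=\log P_b(\xi)$. Then for every $\alpha'\in\mathcal A$,*

$$\sum_{b\ \mathrm{pure}}\|m'_b-m_b-s_b\varphi\|^2\lesssim\frac{\|\xi\|^2}{\ell R^2}\|a'-a\|_*^2. \tag{4}$$

*Proof.* We first bound $\|sy\|$. On a maximal interval $I$ where $s=1$, equation (2) reads $a*(y1_I)=\xi+\rho$. The term $\rho$ comes from earlier such intervals, so $|\rho_t|\le\sum_{k\ge\ell}|a_k||s_{t-k}y_{t-k}|$. Inverting $a$ on each interval and summing squares gives

$$\|sy\|\le\|1/a\|_\infty\Big(\|\xi\|+\|sy\|\sum_{k\ge\ell}|a_k|\Big).$$

Hence $\|sy\|\lesssim\|\xi\|$ when $\ell\ge C_0$.

For a causal filter $f$ define

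$$\Lambda_J(f)=X_J(f*(sy))-fX_J(sy)=\sum_kf_kz^k\sum_t\big(h_J(t+k)-h_J(t)\big)s_ty_tz^t.$$

The difference of windows is $\mathcal O(k/R)$, and for given $t,k$ it is nonzero for at most two segments. Parseval's identity and the triangle inequality give

$$\Big(\sum_J\|\Lambda_J(f)\|^2\Big)^{1/2}\lesssim\|f\|_*\|\xi\|/R. \tag{5}$$

Put $E=a'-a$, so that $\xi'=\xi+E*(sy)$. If $s=0$ on $J$, then $X_J(\xi')=X_J(\xi)+\Lambda_J(E)$. If $s=1$ on $J$, then $X_J(\xi)=aX_J(y)+\Lambda_J(a-1)$, and so

$$X_J(\xi')=\frac{a'}aX_J(\xi)+\Lambda_J(E)-\frac Ea\Lambda_J(a-1).$$

By (5), the sum over pure blocks of $\|\sqrt{P_b(\xi')}-\sqrt{e^{s_b\varphi}P_b(\xi)}\|^2$ obeys the bound in (4). Finally, $e^{s_b\varphi}P_b(\xi)\ge e^{-\Phi}/4$, and the map $p\mapsto\log\max\{p^2,e^{-\Phi}/4\}$ is Lipschitz. □

**Lemma III.5.** *Suppose that, for the given data and every $\alpha'\in\mathcal A$, the jump rule satisfies*

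$$\|\hat\varphi-\varphi\|_{[r_0]}\le\varepsilon+\eta\|a'-a\|_*,\qquad \eta\le c(\log T)^{-3/2}.$$

*Then $\|\alpha'-\alpha\|\lesssim\varepsilon+1/T$ after $\lceil\log_2T\rceil$ or more rounds.*

*Proof.* Clipping cannot increase the distance to $\alpha_k$. After a round, the error in coordinate $k\le r_0$ is thus at most $|\hat\varphi_k-\varphi_k|$. By (3), the successive values $e_i$ of $\|\alpha'-\alpha\|$ satisfy $e_{i+1}\le\varepsilon+e_i/2+\mathcal O(1/T)$, and $e_0\lesssim1$. □

We now describe the schedule and jump rule for arbitrary disturbances. Take $S$ consecutive *epochs* of $5^L$ blocks each. Independently in each epoch, draw a block uniformly and toggle $s$ between $0$ and $1$ at its midpoint.

View the draw in epoch $i$ as $L$ successive choices. At step $j$, the current interval is split into five equal parts and one is chosen uniformly. If $s$ rises in this epoch, put $\sigma_{ij}=1$ when the second part is chosen, $\sigma_{ij}=-1$ when the fourth is chosen, and $\sigma_{ij}=0$ otherwise. If $s$ falls, reverse these signs.

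Fix a frequency. Let $\mu'_1,\dots,\mu'_5$ be the minima of $m'_b$ over the five parts, and set

$$W'_{ij}=2\mu'_3-\mu'_1-\mu'_5,\qquad \psi(x)=\frac{x}{\sqrt{1/L+|x|}}.$$

The *multiscale rule* solves

$$\sum_{(i,j):\,\sigma_{ij}\ne0}\psi(\sigma_{ij}W'_{ij}-u)=0 \tag{6}$$

for $u$ and returns the root clipped to $[-\Phi,\Phi]$. If the sum is empty, it returns $0$.

**Lemma III.6.** *Let $m_b\in[0,H]$ be fixed numbers, and let $\nu^2$ be the average of $m_b^2$ over all blocks. There is a random variable $\Theta$, determined by these numbers and the drawn blocks, with*

$$\mathbb E\Theta^2\lesssim\frac{1+\nu^2}{SL^3}$$

*and the following property. Whenever $|\varphi|\le\Phi$ and $|m'_b-m_b-s_b\varphi|\le U_i$ on the pure blocks of each epoch $i$, the multiscale rule satisfies*

$$|\hat\varphi-\varphi|\lesssim\Theta+\sqrt{L(1+H)}\,\bar U,\qquad \bar U=\frac1S\sum_iU_i.$$

*Proof.* Define $\mu_1,\dots,\mu_5$ and $W_{ij}$ from the $m_b$ in the same way. Then $W_{ij}$ is determined before choice $(i,j)$ is made. Put $V=\sum_{i,j}|W_{ij}|$.

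*Step 1: a bound on $V$ that is free of $L$.* Fix an epoch. Let $D_j\ge0$ be the increase at step $j$ of the minimum of $m_b$ over the current interval. Let $\bar D_j$ be its mean given the earlier choices. With $\mu=\min_k\mu_k$,

$$|W_{ij}|\le2\sum_{k=1}^5(\mu_k-\mu)=10\bar D_j.$$

The sum $\sum_jD_j$ telescopes, and is at most the value of $m_b$ at the drawn block. Since $Y_j=\sum_{k\le j}\bar D_k$ is determined before step $j$,

$$\mathbb EY_L^2\le2\,\mathbb E\sum_jY_j\bar D_j=2\,\mathbb E\sum_jY_jD_j\le2\,\mathbb E\Big[Y_L\sum_jD_j\Big].$$

By Cauchy-Schwarz, $\mathbb EY_L^2\le4\,\mathbb E(\sum_jD_j)^2$. Summing over epochs gives $(\mathbb EV^2)^{1/2}\le20S\nu$.

*Step 2: definition of $\Theta$.* The sum $M=\sum_{i,j}\sigma_{ij}\psi(W_{ij})$ is a martingale, and $\psi(x)^2\le|x|$. Burkholder's inequality [16] bounds the fourth moment of a martingale by a constant times the second moment of its sum of squared increments. Hence $\mathbb EM^4\lesssim\mathbb EV^2$.

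Let $n$ be the number of nonzero $\sigma_{ij}$. It is binomial with parameters $SL$ and $2/5$. If $n<SL/5$, put $\Theta=1$, and the error bound is trivial. This event has probability at most $e^{-2SL/25}\lesssim1/(SL^3)$. Otherwise put

$$\Theta=\frac{|M|}n\sqrt{\frac1L+\frac Vn},$$

so that $\Theta^2\lesssim M^2(S+V)/(SL)^3$. Cauchy-Schwarz and Step 1 give the bound on $\mathbb E\Theta^2$.

*Step 3: the error when $n\geq SL/5$.* If $\sigma_{ij}\ne0$, then $s$ is constant on each of parts 1, 3 and 5. Checking the two positions and the two directions of the change gives

$$\sigma_{ij}W'_{ij}=\varphi+\sigma_{ij}W_{ij}+e_{ij},\qquad |e_{ij}|\le4U_i.$$

Also $\frac12(1/L+|x|)^{-1/2}\le\psi'(x)\le\sqrt L$.

Suppose that $\tau=\hat\varphi-\varphi>0$; the other case is symmetric. Then $\hat\varphi$ does not exceed the root of (6), so the left side of (6) is nonnegative at $\hat\varphi$. The bounds on $\psi'$ and Jensen's inequality give

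$$0\le M-\frac{n\tau}{2\sqrt{1/L+V/n+\tau}}+4L^{3/2}S\bar U.$$

Therefore

$$\tau\le2\big(|M|/n+20\sqrt L\,\bar U\big)\sqrt{1/L+V/n+\tau}.$$

For the term containing $\bar U$, use $V/n\le10H$ and $\tau\le2\Phi$. The other term is at most $2\Theta+\tau/2+2(M/n)^2$. Since $|M|\le\sqrt{nV}$, we have $(M/n)^2\le\Theta$. Rearranging proves the claim. □

We can now bound the estimation error. The first theorem replaces [1, Theorem III.8] under stationary noise.

**Theorem III.7.** *Let Assumptions II.1 and II.2 hold with $d=0$. Let $T\ge C_0$ and $e^{-\sqrt T}\le\delta\le1/2$. Use two blocks with $R=\lfloor T^{1/3}\rfloor$ and $Q=\lfloor T/2R\rfloor$, change $s$ from $0$ to $1$ between them, and take $\hat\varphi=m'_2-m'_1$. For each $1\le r\le\infty$, with probability at least $1-\delta$,*

$$\|\hat F-F\|_{[r]}\lesssim\frac1{|\Delta|}\sqrt{\frac{\min\{r,\log T\}+\log(1/\delta)}T}.$$

*Proof.* Put $f=\log\max\{P_2(\xi),1/4\}-\log\max\{P_1(\xi),1/4\}$. By stationarity $\mathbb Ef=0$. The map from $\xi$ to $f\in L^2$ has Lipschitz constant $\mathcal O(T^{-1/2})$, so each Fourier coefficient of $f$ has variance $\mathcal O(1/T)$. Gaussian concentration then gives, with probability at least $1-\delta/2$,

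$$\|f\|_{[k]}\lesssim\sqrt{(k+\log(1/\delta))/T}\qquad\text{for }k=r_0\text{ and }k=\min\{r,r_0\}.$$

The event of Theorem III.3, with $\beta=2$, also has probability at least $1-\delta/2$. On it, Lemma III.4 gives $\|\hat\varphi-\varphi-f\|\lesssim\|a'-a\|_*/R$ for every $\alpha'\in\mathcal A$.

By Lemma III.5, $\|\alpha'-\alpha\|\lesssim\sqrt{\log(T/\delta)/T}$ before the last round. After that round,

$$\|\alpha'-\alpha\|_{[r]}\lesssim\|f\|_{[\min\{r,r_0\}]}+\frac{(\log T)^{3/2}}R\sqrt{\frac{\log(T/\delta)}T}+\frac1T.$$

The last two terms are $\mathcal O(\sqrt{\log(1/\delta)/T})$. Now apply (3). □

The next theorem is our main upper bound.

**Theorem III.8.** *Let Assumptions II.1 and II.2 hold, and let $S\ge1$ satisfy $T/S\ge C_0\beta^3\log^{15}T$. Let $N=5^L$ be the largest power of $5$ with $SN^3\le T$, and take $R=Q=N$. With the random schedule of $S$ changes and the multiscale rule,*

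$$\big(\mathbb E\|\hat F-F\|^2\big)^{1/2}\lesssim\frac{\log\beta}{|\Delta|\sqrt S\,\log^{3/2}(T/S)}.$$

*Proof.* We have $SN^3>T/125$, $L\asymp\log(T/S)$ and $\beta\le T$. The event of Theorem III.3 fails with probability at most $T^{-4}$. Since $|\Delta|\|\hat F-F\|\lesssim1$ always, this failure contributes a negligible amount. Condition on a value of $\xi$ in that event. The functions $m_b$ are now fixed, and the law of the schedule is unchanged.

At each frequency, apply Lemma III.6 to $m_b+\log4$ and $m'_b+\log4$. This common shift does not affect the rule. We may take $H\lesssim\log T$, because $P_b(\xi)\le\|\xi\|^2$. The average of $P_b(\xi)$ over blocks and frequencies is $\mathcal O(\beta)$. Concavity of $p\mapsto\log^2(e+4p)$ then gives $\int\nu^2\lesssim\log^2\beta$. Thus $\Theta$, as a function of frequency, satisfies

$$\mathbb E\|\Theta\|^2\lesssim\frac{\log^2\beta}{SL^3}. \tag{7}$$

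Let $U_i$ be the largest value of $|m'_b-m_b-s_b\varphi|$ over the pure blocks of epoch $i$. Successive changes are at least $\ell=N^2$ steps apart, so Lemma III.4 gives

$$\|\bar U\|^2\le\frac1S\sum_i\|U_i\|^2\lesssim\frac{\beta T}{SN^4}\|a'-a\|_*^2\lesssim\frac\beta N\|a'-a\|_*^2.$$

Since $\Theta$ does not depend on $\alpha'$, we obtain for all $\alpha'\in\mathcal A$ simultaneously

$$\|\hat\varphi-\varphi\|\lesssim\|\Theta\|+\sqrt{\beta/N}\,(\log T)\,\|a'-a\|_*.$$

By hypothesis, $N$ exceeds a large multiple of $\beta\log^5T$. Lemma III.5 therefore gives $\|\alpha'-\alpha\|\lesssim\|\Theta\|+1/T$. The result follows from (3) and (7). □

The bounds transfer to the open loop plant, whether or not it is stable.

**Corollary III.8.1.** *Let $\hat G=\hat F/(1+K\hat F)$ and $\Gamma=1+|K|\sum_{k\le r}|G_k|$, with $r$ finite. If $|K|\Gamma\sqrt r\,\|\hat F-F\|_{[r]}\le1/2$, then $\|\hat G-G\|_{[r]}\le2\Gamma^2\|\hat F-F\|_{[r]}$.*

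*Proof.* As formal power series,

$$\hat G-G=\frac{(1-KG)^2(\hat F-F)}{1+K(1-KG)(\hat F-F)}.$$

Work modulo $z^{r+1}$. By the Neumann series, the reciprocal of the denominator has $\ell^1$ norm at most $2$. Young's convolution inequality gives the claim. □

These estimates can be passed to the Ho-Kalman algorithm as in [2]. We end the section with frequent changes, using the randomized correlation idea of [5], [6].

**Theorem III.9.** *Let Assumptions II.1 and II.2 hold, with $\|\Delta F\|_\infty\le1/2$. Let the $s_t$ be independent uniform signs. Put $q_t=s_t\,\mathrm{sgn}(y_t)$, with $\mathrm{sgn}\,0=1$, and*

$$\hat F_k=\frac{\sum_{0\le i<T-k}q_iy_{i+k}}{\Delta\sum_{0\le i<T-k}|y_i|}.$$

*For $r\le T/2$, with probability at least $1-\delta-2e^{-cT}$,*

$$\|\hat F-F\|_{[r]}\lesssim\frac1{|\Delta|}\sqrt{\frac{\beta r\log(2/\delta)}T}.$$

*Proof.* Condition on $\xi$. Equation (2) gives $\|y\|\le2\|\xi\|$. Given $s_0,\dots,s_{t-1}$, the output $y_t$ is determined and $q_t$ is a uniform sign. Since $s_jy_j=q_j|y_j|$, the numerator of $\hat F_k-F_k$ is

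$$N_k=\sum_iq_i\Big(\xi_{i+k}+\sum_{j<i}\Delta F_{i+k-j}s_jy_j\Big)+\sum_jq_j|y_j|\sum_{i<j}\Delta F_{i+k-j}q_i.$$

Here $0\le i<T-k$, and $F_m=0$ for $m\le0$.

Both sums are martingales. Since $\sum_m|\Delta F_m|\lesssim1$, their squared increments add up to $\mathcal O(\|\xi\|^2)$ on every path. Both are therefore sub-Gaussian, and $\mathbb E\exp(cN_k^2/\|\xi\|^2)\le2$. By convexity, the same bound holds with $N_k^2$ replaced by its average over $k\le r$. Markov's inequality gives $\sum_{k\le r}N_k^2\lesssim r\|\xi\|^2\log(2/\delta)$ with probability at least $1-\delta$.

For the denominator, (2) gives $\sum_{i<T/2}|y_i|\gtrsim\sum_{i<T/2}|\xi_i|$. The last sum has mean of order at least $T$ and is $\sqrt{\kappa T}$-Lipschitz in a standard Gaussian vector. Outside an event of probability $2e^{-cT}$, it is at least $cT$ and $\|\xi\|^2\lesssim\beta T$. □

## IV. Tightness Results

We assess Theorem III.8 by a lower bound rather than by simulation. The experimenter may now use any values $s_t\in[-1,1]$, chosen from $y_0,\dots,y_t$ and private randomness. The only restriction is that $s_t\ne s_{t-1}$ for at most $S$ indices $t\ge1$. As in the lower bound of [14], the hard disturbance is generated along a tree.

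**Theorem IV.1.** *Let $\beta\ge72\kappa$ and $1\le S\le T$. For every such policy and every estimator, there are a plant of order at most one and a disturbance, satisfying Assumptions II.1 and II.2, for which*

$$\mathbb P\left(|\hat F_1-F_1|\ge\frac{c}{|\Delta|\sqrt S\,\log^{3/2}(eT/S)}\right)\ge\frac14.$$

*Proof.* Put $L=1+\lceil\log_2(T/S)\rceil$ and $\theta=c_1/\sqrt{SL^3}$, where $c_1\le1/20$ is a small constant. We compare $F=0$ with $\Delta F=\theta z$. These arise from (1) with $C=1$, $B=F_1$ and $A=-BK$, in which case $d_t=\bar w_{t-1}$ is arbitrary. Each plant may have any admissible $g$. We first use a random $d$, and we condition on the policy's private randomness.

*Step 1: the disturbance.* Consider the dyadic intervals $I$ of lengths $1,2,\dots,2^{L-1}$ whose first point $t(I)$ lies in $[0,T)$. For $1\le k\le T$, let the $\zeta_{I,k}$ be independent with density

$$q(x)=8L\cos^2(4\pi Lx),\qquad |x|\le1/(8L).$$

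Put $p_t(z)=\sum_{I\ni t}\sum_k4^{-k}\zeta_{I,k}z^k$, so that $|p_t|\le1/8$ on $|z|=2$. Let $M(p)$ be the $T\times T$ matrix whose column $j$ holds the coefficients of $z^je^{p_j(z)}$. It is lower triangular with unit diagonal. Whenever all $|p_j|\le1/4$ on $|z|=2$, Cauchy's estimate gives

$$|M(p)_{j+k,j}|\le2^{-k-1}\quad(k\ge1),\qquad \|M(p)-\mathrm{Id}\|_{\rm op}\le1/2. \tag{8}$$

Under both plants take $\xi=2\sqrt\kappa\,M(p)e$, with $e$ standard Gaussian and independent of $\zeta$. Given $\zeta$, its covariance lies between $\kappa\,\mathrm{Id}$ and $9\kappa\,\mathrm{Id}$. It can therefore be realized as $g+d$, with $d$ independent of $g$ and $\mathbb E\|d\|^2\le9\kappa T$. Under the first plant, $y=2\sqrt\kappa\,M(p)e$.

*Step 2: absorbing the second plant.* Under the second plant define $\tilde\zeta=\zeta+h$, where

$$h_{I,k}=\frac{(4\theta)^k}k\big(s_{t(I)}^k-s_{t(I')}^k\big).$$

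Here $I'$ is the parent of $I$, and the second term is omitted for the longest intervals. The shifts telescope, so the corresponding polynomials satisfy

$$\tilde p_t=p_t-\log(1-\theta s_tz)\pmod{z^{T+1}}.$$

They are bounded by $1/4$ on $|z|=2$. At each level at most $S$ intervals are shifted. Indeed, there are at most $S$ longest intervals, and any other shift requires a change of $s$ in $(t(I'),t(I)]$. These ranges are disjoint within a level.

Define $\tilde e$ by $y=2\sqrt\kappa\,M(\tilde p)\tilde e$. Let $Z$ be the delay matrix and $D=\mathrm{diag}(s)$. Then $y=(\mathrm{Id}-\theta ZD)^{-1}\xi$ and $M(p)=M(\tilde p)-\theta ZM(\tilde p)D$. Consequently

$$\tilde e-e=\theta M(\tilde p)^{-1}(\mathrm{Id}-\theta ZD)^{-1}Z\big(DM(\tilde p)-M(\tilde p)D\big)e.$$

The $k$-th subdiagonal of the last bracket has at most $kS$ nonzero entries, each of modulus at most $2^{-k}$. Hence $\|\tilde e-e\|^2\lesssim\theta^2Y$, where $Y$ is the sum of the $S$ largest $e_t^2$. Convexity gives $\exp(Y/4S)\le S^{-1}\sum_t\exp(e_t^2/4)$, and so $\mathbb EY\lesssim SL$. Thus

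$$\mathbb E\|\tilde e-e\|^2\lesssim\theta^2SL. \tag{9}$$

*Step 3: comparing the laws.* Let $\mathbb P_0$ be the law of $(\zeta,e)$, and $\mathbb P_1$ the law of $(\tilde\zeta,\tilde e)$ under the second plant. The output is the same function of these variables in both cases, so it suffices to compare these two laws.

At time $t$, reveal $\tilde e_t$, which determines $y_t$ and $s_t$. Then reveal the $\tilde\zeta_{I,k}$ with $t(I)=t$. At each stage the original variables can be recovered from those revealed. Given the past, $\tilde e_t$ is Gaussian with unit variance and mean $\tilde e_t-e_t$, which is determined by the past. Likewise $\tilde\zeta_{I,k}$ has density $q(\cdot-h_{I,k})$, with $h_{I,k}$ determined by the past.

Let $\mathbb Q$ be the sequential law with the same shifts $h$ and with the Gaussian means set to zero. The chain rule and (9) give $\mathrm{KL}(\mathbb P_1\|\mathbb Q)\lesssim\theta^2SL$.

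The derivative of $\sqrt q$ has $L^2(\mathbb R)$ norm $4\pi L$, so

$$\int\sqrt{q(x)q(x-h)}\,dx\ge1-8\pi^2L^2h^2.$$

Since $\sum_kh_{I,k}^2\lesssim\theta^2$, each shifted interval has conditional Hellinger affinity at least $\rho=1-C_0\theta^2L^2>0$. Let $n\le SL$ be the number of shifted intervals. Integrating the variables from last to first gives $\int\rho^{-n}\sqrt{d\mathbb Q\,d\mathbb P_0}\ge1$. The affinity of $\mathbb Q$ and $\mathbb P_0$ is therefore at least $\rho^{SL}\ge1-C_0c_1^2$.

Total variation is at most $\sqrt{\mathrm{KL}/2}$, and at most $\sqrt{2(1-\text{affinity})}$. For small $c_1$, the laws $\mathbb P_0$ and $\mathbb P_1$ are thus within $1/4$ in total variation. Under one of the plants, the estimator then errs by at least $\theta/(2|\Delta|)$ with probability at least $3/8$.

Finally, $\mathbb P(\|d\|^2>\beta T)\le1/8$. Hence some deterministic $d$ with $\|d\|^2\le\beta T$ gives this error with probability at least $1/4$. □

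Since $F_1=G_1=CB$, the bound applies to the open loop parameters too. Combining it with Theorem III.8 gives the announced rate.

**Corollary IV.1.1.** *Fix $\kappa$ and $\beta\ge72\kappa$. For $1\le S\le T/(C_0\beta^3\log^{15}T)$,*

$$\inf\ \sup\ \big(\mathbb E\|\hat F-F\|^2\big)^{1/2}\asymp\frac1{|\Delta|\sqrt S\,\log^{3/2}(T/S)},$$

*with constants depending on $\kappa$ and $\beta$. The infimum is over estimators and policies with at most $S$ changes. The supremum is over plants and disturbances satisfying Assumptions II.1 and II.2.*

Theorem IV.1 also shows that an error of order $|\Delta|^{-1}T^{-1/2}$ forces $S\log^3(eT/S)\gtrsim T$, and hence $S\gtrsim T$. The number of changes in Theorem III.9 therefore has the optimal order.

## V. Conclusion

The number of gain changes determines what the outputs of an unexcited loop reveal about the plant. With none, consistent estimation is impossible in general. With one, stationary Gaussian noise permits the rate $T^{-1/2}$. Under an arbitrary disturbance of bounded power, $S$ changes give the minimax rate $S^{-1/2}\log^{-3/2}(T/S)$.

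The results concern SISO plants, require a Gaussian noise component and a known $\kappa$, and exclude disturbances that react to the schedule. We have not optimized the constants or the power $15$, and we do not claim that the dependence on $\beta$ is sharp. The exact rate for the whole impulse response when $T/S$ is below $\log^{15}T$ remains open, as does the MIMO case.
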